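# The Exact Share of Group Unfairness under a Generalized Entropy Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much group unfairness can remain when error is minimized under a constraint $I_\alpha\le\gamma$ on generalized entropy (GE). Additive decomposability gives $V\le I_\alpha$ for the between-group term $V$. For optimization over all classifiers, or over thresholds of a calibrated score that is unbiased in each group, we improve this to $V\le\kappa I_\alpha$. We find the best constant in closed form for every $\alpha\ge0$ and every benefit ratio. It lies strictly between $1/2$ and $1$, holds for any number of groups, and is approached with three. For $\alpha=2$ it is approached even when the unconstrained optimum has $V=0$, so the constraint itself creates all of the group unfairness. We also find the best constants for accurate classifiers and, when $\alpha=2$, for two groups.

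## 1 Introduction

Fairness requirements for individuals and for groups are often imposed on the same decisions, so it matters what one implies about the other. Speicher et al. (2018) made the two comparable by measuring individual unfairness with a GE index $I_\alpha$ (Shorrocks 1980). The index splits into a within-group term and a between-group term $V$, and $V$ measures group unfairness.

Jin, Gim, Lee, and Suh (2022) minimize error subject to $I_\alpha\le\gamma$, a problem they call FERM-GE. In their experiments, lowering $\gamma$ sometimes raises $V$, but $V$ stays far below $I_\alpha$. They attribute the gap to having only two groups, and conclude that controlling GE keeps group unfairness small. They also suggest that group sizes and base rates predict the direction in which $V$ moves. The guarantee behind their conclusion is $V\le I_\alpha$, which holds for every classifier. We ask how far this inequality can be improved for classifiers that solve FERM-GE.

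These two papers are the closest to ours. Both observe that $V$ reaches $I_\alpha$ when a sample is split into single individuals, and neither bounds $V/I_\alpha$ away from one by using optimality. Elbers et al. (2008) study the largest between-group term compatible with a given income distribution and given group sizes. Their groups may be formed from realized incomes. Ours are formed from features, and the benefits come from an optimal classifier. Elzayn and Goldin (2026) relate the unfairness of a risk score to its mean squared error, but they study calibration and balance rather than GE. Hu and Chen (2020) show that tightening a group fairness constraint need not improve group welfare. We know of no earlier bound $V\le\kappa I_\alpha$ with $\kappa<1$ for FERM-GE.

Two of our ingredients are standard. The first is the optimality of threshold rules for criteria based on the confusion matrix (Elkan 2001; Narasimhan, Vaish, and Agarwal 2014). The second is the comparison of label noise with Bayes error, as in Cover and Hart (1967). It already gives $V\le I_2/2$ for the unconstrained Bayes classifier. The difficulty is that a GE constraint can move the solution far from that classifier, and the factor $1/2$ then fails.

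Our contributions are the following. (i) We find the exact supremum of $V/I_\alpha$ over solutions of FERM-GE, for all parameter values. (ii) We find it also for classifiers with vanishing error, and for two groups when $\alpha=2$. (iii) We show that group sizes and base rates do not determine how $V$ responds to $\gamma$. All proofs are in the appendices.

## 2 Problem Formulation

The following example shows what a GE constraint can do.

**Example 1.** A lender faces three groups. The first (85% of applicants) never repays, and the second (5%) always repays. The third (10%) is split evenly between applicants who repay with probability $0.49$ and $0.51$. A false negative, a correct decision, and a false positive give benefits $1$, $2$, and $3$.

The most accurate classifier has $I_2\approx0.00613$. Its errors cancel within the third group, so $V=0$. The unique minimizer of $I_2$ accepts everyone (see Appendix C) and has $I_2\approx0.00535$ and $V=\frac{13}{18}I_2$. Thus reducing individual unfairness by 13% raises the between-group share from 0% to 72%.

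### 2.1 GE and Its Between-Group Term

Let $(x,y)\sim P$ with $y\in\{0,1\}$. The features determine a group $g(x)$, and group $g$ has mass $\pi_g>0$. Jin et al. use the benefit $a(h(x)-y)+c$ with $c>a>0$. Since GE is scale invariant, we use
$$b_h=r+h(x)-y,\qquad r=c/a>1 .$$
For $\alpha\ge0$, define $\varphi$ on $(0,\infty)$ by
$$\varphi(1)=\varphi'(1)=0,\qquad \varphi''(z)=z^{\alpha-2}.$$
For $\alpha=0,1,2$, this gives $z-1-\ln z$, $\;z\ln z-z+1$, and $(z-1)^2/2$. It differs from the usual generator of GE by a multiple of $z-1$, which does not affect the index. With $\mu_h=\mathsf E b_h$, let
$$I_\alpha(h)=\mathsf E\,\varphi\Big(\frac{b_h}{\mu_h}\Big),\qquad V(h)=\sum_g\pi_g\,\varphi\Big(\frac{\mathsf E[b_h\mid g]}{\mu_h}\Big),\qquad R(h)=\mathsf P[h(x)\ne y].$$
Classifiers that agree almost surely are identified.

### 2.2 Calibrated Hypothesis Classes

Given a score $\eta(x)\in[0,1]$, a *threshold rule* with threshold $t\in[0,1]$ accepts when $\eta>t$ and rejects when $\eta<t$.

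**Definition 1.** A class $\mathcal H$ is *calibrated* if there is a score $\eta$ such that:

- (C1) $\mathsf E[y\mid\eta(x),h(x)]=\eta(x)$ for every $h\in\mathcal H$;
- (C2) $\mathsf E[y-\eta(x)\mid g]=0$ for every group;
- (C3) for each $s\in[0,1]$, $\mathcal H$ contains a threshold rule with acceptance rate $s$.

The class of all classifiers is calibrated whenever $x$ has no atoms: take $\eta=\mathsf P[y=1\mid x]$. All our sharpness examples use this class. The threshold rules of a score, with ties broken by an independent coin, also qualify if the score is calibrated overall and satisfies (C2). Condition (C2) is known as multiaccuracy (Hébert-Johnson et al. 2018; Kim, Ghorbani, and Zou 2019).

Condition (C2) cannot be dropped. If the score is constant and the groups coincide with the labels, a constant classifier minimizes error among threshold rules and has $V=I_\alpha$.

### 2.3 FERM-GE

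We study the population problem
$$\min\ R\quad\text{subject to}\quad I_\alpha\le\gamma .$$
The minimum is taken either over $\mathcal H$ or over finite mixtures of its members. As in Jin et al., the error and GE of a mixture are the averages over its components. We define its $V$ in the same way. A *solution* is an optimum of either version.

## 3 Sharp Bounds on the Between-Group Term

The bounds use the constants
$$A=\varphi\Big(1+\frac1r\Big),\qquad B=\varphi\Big(1-\frac1r\Big),\qquad \tau=\frac A{A+B},\qquad \rho=\Big(\frac r{r+1}\Big)^{\alpha},$$
$$\theta_0=1-\frac{\varphi(1-\tau/r)}{B\tau},\qquad \theta_1=1-\frac{\varphi\big(1+(1-\tau)/r\big)}{B\tau},\qquad\theta=\min\{\theta_0,\theta_1\}.$$

**Theorem 1.** *Let $\alpha\ge0$, $r>1$, and $\kappa=1-\rho\theta_1$.*

*(a) For every calibrated class and any number of groups, every solution satisfies*
$$V\le\kappa I_\alpha\le\kappa\gamma .$$

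*(b) For every $\kappa'<\kappa$, there are a population with three groups and a $\gamma>0$ whose solution has $V>\kappa'\gamma$.*

*(c) If $\alpha=2$, then $\kappa=1-\frac{r^2}{2(r+1)^2}$, and the population in (b) can be chosen so that the unique unconstrained optimum has $V=0$.*

We always have $1/2<\kappa<1$, and $\kappa\to1/2$ as $r\to\infty$ with $\alpha$ fixed. Hence no choice of parameters guarantees that most of the unfairness lies within groups. On the other hand, when all classifiers are allowed, refining the groups by features never brings $V$ close to $I_\alpha$. Single individuals in a sample escape the bound because their mean benefits reveal their labels.

The classifier in (b) accepts everyone. The next theorem shows that a large share is also possible for nearly perfect classifiers.

**Theorem 2.** *If the class is calibrated and every component of a solution has error at most $e\le 1$, then*
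$$V\le\Big[1-\theta\Big(\frac{r-e}{r+e}\Big)^{\alpha}\Big]I_\alpha .$$
*The limit $\kappa_0=1-\theta$ is optimal: there are solutions with two groups for which $R\to0$ and $V/\gamma\to\kappa_0$. Moreover, $\kappa_0\ge1/2$, with equality if and only if $\alpha=2$.*

For accurate classifiers, $\alpha=2$ therefore gives the smallest worst-case share. For this value we also solve the two-group case with no restriction on error.

**Theorem 3.** *Let $\alpha=2$. For every calibrated class and two groups, every solution satisfies*
$$V\le\frac{(r+1)^2}{(r+1)^2+r^2}\,I_2 .$$
*The constant is optimal, even among populations whose unique unconstrained optimum has $V=0$.*

The table gives the constants, rounded, at the benefit ratios in the main experiments of Jin et al. Having only two groups does not by itself make $V/I_\alpha$ small.

| $r$ | $\kappa$ for $\alpha=0,1,2$ | $\kappa_0$ for $\alpha=0,1,2$ | Two groups, $\alpha=2$ |
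|---|---|---|---|
| 1.6 | 0.78, 0.78, 0.81 | 0.78, 0.65, 0.50 | 0.73 |
| 1.8 | 0.75, 0.76, 0.79 | 0.75, 0.63, 0.50 | 0.71 |
| 2.0 | 0.73, 0.75, 0.78 | 0.73, 0.62, 0.50 | 0.69 |

## 4 Group Fairness $V$ vs. the Constraint Level $\gamma$

Jin et al. suggest that $V$ and $I_\alpha$ move together when the smaller group has the larger base rate. No rule based on these statistics holds in general.

**Theorem 4.** *Fix $\alpha\ge0$, $r>1$, two group masses $\pi_0,\pi_1$, base rates $p_0,p_1\in(0,1)$, and a $C^1$ function $\Lambda:[0,1]\to\mathbb R$. There are a population with these masses and base rates and an $\varepsilon>0$ such that the following holds for the class of all classifiers.*

*The minimum GE, $\gamma_{\min}$, is smaller than the GE of the Bayes classifier, $\gamma_{\max}$. For each $u\in[0,1]$, the solution at $\gamma=\gamma_{\min}+u(\gamma_{\max}-\gamma_{\min})$ is unique and has*
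$$V=\varepsilon\,\Lambda(u)^2 .$$

The scale $\varepsilon$ may be small. Up to the scales of the axes, however, every positive smooth curve is the graph of $V$ over the whole range in which the constraint is active.

## 5 Summary

For solutions of FERM-GE over calibrated classes, $V\le I_\alpha$ can be improved by exactly the factor $\kappa$. For $\alpha=2$, imposing the constraint can move a population from perfect group fairness to arbitrarily near this worst case. The results concern population optima and exact calibration. For two groups and unrestricted error, they give the best constant when $\alpha=2$ and when $\alpha=0$, where $\kappa=\kappa_0$. For other $\alpha$ they place it between $\kappa_0$ and $\kappa$.

## Appendix A: Preliminary Lemmas

For every $\beta>0$, the function $z\mapsto\beta^\alpha\varphi(z/\beta)$ has second derivative $z^{\alpha-2}$. These functions therefore differ by affine terms and have the same Jensen gaps. Hence
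$$I_\alpha(h)=(\beta/\mu_h)^\alpha\big[\mathsf E\varphi(b_h/\beta)-\varphi(\mu_h/\beta)\big].\tag{1}$$
The same identity holds for $V$, with group means in place of $b_h$.

Write $\psi(z)=\varphi(1+z/r)$, and define
$$\ell_0(\eta)=B\eta,\qquad \ell_1(\eta)=A(1-\eta),\qquad \ell=\min\{\ell_0,\ell_1\},\qquad J_i(\eta)=\ell_i(\eta)-\psi(i-\eta).$$
The lines $\ell_0,\ell_1$ cross at $\tau$, and $\theta_i=J_i(\tau)/(B\tau)$. A subscript $h$ on $\ell$ or $J$ means $i=h(x)$. Put
$$T(h)=(\mu_h/r)^\alpha I_\alpha(h),\qquad N(h)=\mathsf E J_h(\eta),\qquad M=\mathsf E\,\ell(\eta).$$
Let $FP$ and $FN$ be the probabilities of a false positive and a false negative, so that $\mu_h=r+FP-FN$. By (1) and (C1),
$$T(h)=A\cdot FP+B\cdot FN-\varphi(\mu_h/r)=\mathsf E\,\ell_h(\eta)-\varphi(\mu_h/r).\tag{2}$$
In particular, $T\le M$ for every rule with threshold $\tau$.

By (C2), $\mathsf E[b_h\mid g]=\mathsf E[r+h-\eta\mid g]$. Jensen's inequality gives
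$$(\mu_h/r)^\alpha V(h)\le \mathsf E\,\psi(h-\eta)-\varphi(\mu_h/r)=T(h)-N(h),\tag{3}$$
with equality if $h-\eta$ is constant on each group. Upper bounds on $V/I_\alpha$ thus follow from lower bounds on $N/T$.

Call $h\in\mathcal H$ *efficient* if every $h'\in\mathcal H$ with $R(h')<R(h)$ has $I_\alpha(h')>I_\alpha(h)$. Every component of a solution is efficient, since otherwise replacing it would keep feasibility and lower the error. So it suffices to prove the upper bounds for efficient classifiers.

**Lemma 1.** *If $h\in\mathcal H$ is not a threshold rule, some threshold rule in $\mathcal H$ has strictly smaller $R$ and $I_\alpha$. Also, $\mathcal H$ contains $\mathbf 1\{\eta>t\}$ and $\mathbf 1\{\eta\ge t\}$ for every $t$.*

*Proof.* Let $h'\in\mathcal H$ be a threshold rule with the same acceptance rate as $h$, and let $t$ be its threshold. Replacing $h$ by $h'$ preserves the mean benefit and lowers both $FP$ and $FN$ by $\mathsf E[(h'-h)(\eta-t)]>0$. Now apply (2).

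The acceptance set of any threshold rule contains or is contained in $\{\eta>t\}$, and likewise for $\{\eta\ge t\}$. The second claim therefore follows from (C3). ∎

For $0<\eta<1$, write $J_i(\eta)=\eta(1-\eta)j_i(\eta)$, and extend $j_i$ continuously to $[0,1]$.

**Lemma 2.**

1. *$0<\theta_i\le1$ and $J_i\ge\theta_i\ell$.*
2. *$J_0\ge\rho J_1$. Hence $\theta\ge\rho\theta_1$.*
3. *If $\alpha\le2$, then $j_1\le A\le B\le j_0$ and $\theta=\theta_1\le\tau\le1/2$.*
4. *If $\alpha\ge2$, then $j_0\le B\le A\le j_1$ and $\theta=\theta_0\le1-\tau\le1/2$. In addition, $j_1$ is nonincreasing, $B\ge\rho A$, and $J_0(\eta)\ge B\eta-A\eta^2$.*

*Proof.* Each $J_i$ is strictly concave, vanishes at $0$ and $1$, and is at most $\ell_i$. Its chords over $[0,\tau]$ and $[\tau,1]$ form $\theta_i\ell$. This proves item 1.

Let $H(z)=\eta\varphi(1-z)-\varphi(1-\eta z)$. Then $H'(z)=\eta[\varphi'(1-\eta z)-\varphi'(1-z)]\ge0$ on $[0,1)$. We have $J_0(\eta)=H(1/r)$, and the equality of Jensen gaps used in (1) gives $\rho J_1(\eta)=H(1/(r+1))$. This proves item 2.

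In terms of second divided differences,
$$j_0(\eta)=\psi[-1,-\eta,0],\quad B=\psi[-1,0,0],\quad A=\psi[0,0,1],\quad j_1(\eta)=\psi[0,1-\eta,1].$$
A second divided difference is the average of $\psi''/2$ over uniformly random convex combinations of its nodes. It is therefore strictly decreasing in each node if $\alpha<2$, constant if $\alpha=2$, and strictly increasing if $\alpha>2$. This gives both chains of inequalities and the monotonicity of $j_1$. The claims about $\theta$ follow from
$$\theta_1=\tau j_1(\tau)/A,\qquad \theta_0=(1-\tau)j_0(\tau)/B .$$
Finally, for $\alpha\ge2$ we have $B\ge j_0\ge\rho j_1\ge\rho A$ and $\psi(-\eta)=\eta^2\psi[-\eta,0,0]\le A\eta^2$. ∎

The proof also shows that $\tau=1/2$ exactly when $\alpha=2$, in which case $\theta_0=\theta_1=1/2$. Hence $\kappa_0\ge1/2$ with equality exactly at $\alpha=2$, and $1/2<\kappa<1$. The limit of $\kappa$ as $r\to\infty$ follows from $\psi(z)\sim z^2/(2r^2)$.

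**Lemma 3.** *Let $h$ be efficient with threshold $t$. Let $t_0$ be the point nearest to $t$ in the closed interval with endpoints $1/2$ and $\tau$. Define*
$$h_0=\begin{cases}\mathbf 1\{\eta>t_0\}&\text{if }t>t_0,\\ h&\text{if }t=t_0,\\ \mathbf 1\{\eta\ge t_0\}&\text{if }t<t_0.\end{cases}$$
*Then $R(h_0)\le R(h)$, $\;I_\alpha(h)\le I_\alpha(h_0)$, and $N(h)\ge\theta T(h_0)$. Consequently,*
$$N(h)\ge\theta\,(\mu_{h_0}/\mu_h)^\alpha\,T(h).\tag{4}$$

*Proof.* Wherever the two rules differ, $h_0$ accepts a score above $1/2$ or rejects a score below $1/2$. So either $h=h_0$ or $R(h_0)<R(h)$. Efficiency then gives the second claim.

If $t_0=\tau$, then $N(h)\ge\theta M\ge\theta T(h_0)$. Otherwise there are two cases.

- If $\tau<t_0\le1/2$, then $\alpha<2$ and $h\le h_0$. Since $J_0\ge J_1$, we get $N(h)\ge N(h_0)$. Where $h_0=1$, we have $\eta\ge\tau$ and $J_1\ge\theta\ell_1$. Where $h_0=0$, we have $\eta\le1/2$ and $J_0\ge B\eta(1-\eta)\ge\ell_0/2\ge\theta\ell_0$.
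- If $1/2\le t_0<\tau$, then $\alpha>2$ and $h\ge h_0$. Since $J_1\ge J_0$, we again get $N(h)\ge N(h_0)$. Where $h_0=0$, we have $\eta\le\tau$ and $J_0\ge\theta\ell_0$. Where $h_0=1$, we have $\eta\ge1/2$ and $J_1\ge A\eta(1-\eta)\ge\ell_1/2\ge\theta\ell_1$.

In both cases, $N(h)\ge\theta\,\mathsf E\ell_{h_0}\ge\theta T(h_0)$. ∎

The ratio of mean benefits in (4) can be smaller than $r/(r+1)$, so (4) does not give the sharp constant. The next two lemmas close this gap. Put
$$C=\varphi\Big(1-\frac1{r+1}\Big),\qquad C'=\varphi\Big(1-\frac2{r+1}\Big).$$
Then $C<B$, and convexity gives $C'\ge2C$.

**Lemma 4.** *$C'\le2r(B-C)$.*

*Proof.* Taylor's formula gives $2r(B-C)-C'=\int_0^1K(u)(1-u)^{\alpha-2}\,du$, where
$$K(u)=2r\Big(\frac1r-u\Big)_+-2r\Big(\frac1{r+1}-u\Big)_+-\Big(\frac2{r+1}-u\Big)_+ .$$
The function $K$ equals $u$ on $[0,\frac1{r+1}]$, is affine on $[\frac1{r+1},\frac1r]$, is nonpositive on $[\frac1r,1]$, and vanishes near $1$. So it changes sign once, from positive to negative, at some $u_0$.

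Since $(1-u)^\alpha$ is nonincreasing, the integral is at least $(1-u_0)^\alpha$ times its value at $\alpha=0$. That value is
$$2r\ln\frac{r^2}{r^2-1}-\ln\frac{r+1}{r-1}=2\sum_{k\ge1}\Big(\frac1k-\frac1{2k-1}\Big)r^{1-2k}\ge0 .\qquad∎$$

**Lemma 5.** *Let $h\in\mathcal H$ have threshold $t\le1/2$, and let $h^*\in\mathcal H$ have threshold $\tau$. If $I_\alpha(h)\le I_\alpha(h^*)$, then $\rho T(h)\le M$.*

*Proof.* If $\mu_h/\mu_{h^*}\le(r+1)/r$, then $\rho T(h)\le T(h^*)\le M$.

Suppose instead that $\mu_h/\mu_{h^*}>(r+1)/r$. Let $p=\mathsf P[y=1]$ and $q=\mathsf P[h=0]$. Let $f$ and $F$ be the false negative probabilities of $h$ and $h^*$. Since $\mu_h=r+1-p-q$ and $\mu_{h^*}\ge r-F$, we obtain
$$p+q<(1+1/r)F .$$
As $F\le p$, it follows that $q<F/r$. As $t\le1/2$, we have $f\le q/2\le F/(2r)$.

The benefit $b_h$ equals $r-1$ with probability $f$, and equals $r$ with probability $p+q-2f$. By (1) with $\beta=r+1$ and Lemma 4,
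$$\rho T(h)\le C(p+q)+(C'-2C)f\le\Big(C+\frac{C'}{2r}\Big)F\le BF\le M.\qquad∎$$

## Appendix B: Proofs of the Upper Bounds

Let $h$ be efficient. By Lemma 1 it is a threshold rule, with some threshold $t$.

The bound in Theorem 2 follows from (3) and (4), because $R(h_0)\le R(h)\le e$ implies $\mu_{h_0}\ge r-e$ and $\mu_h\le r+e$.

For Theorem 1(a), by (3) it suffices to prove
$$N(h)\ge\rho\theta_1T(h).\tag{5}$$
If $t\ge\min\{1/2,\tau\}$, then $h\le h_0$, so $\mu_h\le\mu_{h_0}$. Then (5) follows from (4) and $\theta\ge\rho\theta_1$. In B.1 and B.2 we therefore assume $t<\min\{1/2,\tau\}$.

### B.1 When $0\le\alpha\le2$

Here $h_0$ has threshold $\tau$. Lemmas 3 and 5 give $\rho T(h)\le M$. Lemma 2 gives $N(h)\ge\theta M=\theta_1M$. This proves (5).

### B.2 When $\alpha>2$

Let $h^*=\mathbf 1\{\eta>\tau\}$, so that $h^*\le h$.

**Case i) $R(h)\le R(h^*)$.** We claim that, pointwise,
$$J_h-\rho\theta_1\ell_h\ge\rho\theta_1A\,(h-h^*)(2\eta-1).$$
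Where $h=h^*$, we have $\ell_h=\ell$, so the left side is nonnegative. Elsewhere $h=1$ and $\eta\le\tau$, and the claim follows from $J_1\ge\theta_1B\eta\ge\rho\theta_1A\eta$. The right side has expectation $\rho\theta_1A\,(R(h^*)-R(h))\ge0$. Since $\mathsf E\ell_h\ge T(h)$, we obtain (5).

**Case ii) $R(h^*)<R(h)$.** Efficiency and Lemma 5 give $M\ge\rho T(h)$. It therefore suffices to find $w\in[0,1]$ such that, pointwise,
$$J_h\ge\theta_1\big[(1-w)\ell+w\rho\,\ell_h\big].\tag{6}$$
If $t=0$, only the score $0$ can be rejected, and $w=0$ works. For $t>0$, put
$$k=\frac AB\ge1,\qquad z=\frac{1-t}{1-\tau}=(1-t)(1+k)\ge1,\qquad d=1-\frac{J_0(t)}{\theta_1Bt}.$$
Since $j_1$ is nonincreasing, $J_1(t)\ge\theta_1Btz$. Combining this with $J_0\ge\rho J_1$, and using also $J_0(t)\ge Bt-At^2$ and $\theta_1\le1$, we get
$$d\le\min\{1-\rho z,\ kt\}.\tag{7}$$
We claim that (6) follows from the two conditions
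$$d\le w(1-\rho),\qquad w\Big[\frac{\rho(z-1)}t-(1-\rho)\Big]\le z-1.\tag{8}$$

- For rejected scores $\eta\le t$, use the first condition and the fact that $J_0(\eta)/\eta$ is nonincreasing.
- For accepted scores $\eta\ge\tau$, use $J_1\ge\theta_1\ell_1$.
- For accepted scores in $[t,\tau]$, the left side of (6) is concave and the right side is affine, so it remains to check $\eta=t$. Since $k(1-t)=z-1+t$, the second condition says that the right side at $t$ is at most $\theta_1Btz\le J_1(t)$.

It remains to choose $w$.

Suppose $t\ge1/4$. Let $\nu=\rho(z-1)/(1-\rho)$ and $w=(1-\nu)_+$. The first condition in (8) holds because $1-\rho z=(1-\rho)(1-\nu)$. The second is trivial if $\nu\ge1$. If $\nu<1$, its left side is at most
$$(1-\rho)(1-\nu)(4\nu-1)\le(1-\rho)\nu\le z-1,$$
where we used $(2\nu-1)^2\ge0$.

Suppose $t<1/4$. Let $w=\min\{1,t/\rho\}$. The second condition is immediate. If $w=1$, the first follows from (7). Otherwise we need $d\le t(1/\rho-1)$, which also follows from (7):

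- If $\rho(1+k)\le1$, then $d\le kt\le t(1/\rho-1)$.
- If $\rho(1+k)>1$ and $\rho\le1/2$, then $d\le1-\rho z\le t\le t(1/\rho-1)$.
- If $\rho>1/2$, then $d\le1-2\rho(1-t)$. The difference $t(1/\rho-1)-1+2\rho(1-t)$ is affine in $t$. Its values at $0$ and $1/4$ are $2\rho-1$ and $(2\rho-1)(3\rho-1)/(4\rho)$, and both are positive.

This proves Theorem 1(a). ∎

### B.3 When $\alpha=2$ and There Are Two Groups

Let $Z=h-y$ and $R^*=\mathsf E\min\{\eta,1-\eta\}$. Then $T(h)=\operatorname{Var}Z/(2r^2)$ and $M=R^*/(2r^2)$. If $t\ge1/2$, Lemma 3 gives $T(h)\le T(h_0)\le M$. If $t<1/2$, Lemmas 3 and 5 apply. In either case,
$$\rho\operatorname{Var}Z\le R^*.\tag{9}$$
By (C1) and (C2), redrawing $y$ as a Bernoulli variable with mean $\eta(x)$, given $x$, preserves the law of $Z$ and its group means. We may assume this has been done.

In group $g$, let $m_g$ and $v_g$ be the mean and variance of $Z$. Let $d_g$ be the distance from $m_g$ to a nearest integer $n_g$, and let $R_g^*=\mathsf E[\min\{\eta,1-\eta\}\mid g]$.

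Since $Z$ is integer-valued, $(Z-n)(Z-n-1)\ge0$ for every integer $n$. Taking $n=\lfloor m_g\rfloor$ and averaging gives
$$v_g\ge d_g(1-d_g)\ge d_g^2 .$$
Moreover,
$$v_g+d_g^2=\mathsf E[(Z-n_g)^2\mid g]\ge\mathsf P[y\ne h-n_g\mid g]\ge R_g^*.\tag{10}$$

A threshold rule has $h-\eta\in[-t,1-t]$, so $\Delta=|m_0-m_1|\le1$. Distance to the integers is 1-periodic and 1-Lipschitz, so $|d_0-d_1|\le1-\Delta$. Therefore
$$\Delta d_g\le d_g(1-d_g)+d_0d_1\le\sqrt{v_g}\,(\sqrt{v_0}+\sqrt{v_1}).$$

Write $\operatorname{Var}Z=X+W$, where $X=\pi_0\pi_1\Delta^2$ and $W=\pi_0v_0+\pi_1v_1$. By Cauchy–Schwarz, $W\ge\pi_0\pi_1(\sqrt{v_0}+\sqrt{v_1})^2$. Hence $Xd_g^2\le v_gW$, and (10) gives $XR_g^*\le v_g(X+W)$.

Averaging over groups and using (9) yields $\rho X\le W$. Since $V=X/(2\mu_h^2)$ and $I_2=(X+W)/(2\mu_h^2)$, we conclude that $V\le I_2/(1+\rho)$. This is the bound in Theorem 3. ∎

## Appendix C: Proofs of Sharpness

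From now on, $x$ consists of the score, the group, and an independent uniform coordinate. The label is Bernoulli with mean $\eta$, and $\mathcal H$ contains all classifiers.

**Lemma 6.** *Let $0\le\gamma<4$, and let $(FP,FN)$ move along a segment. If $I_\alpha\ge\gamma$ at both ends, then $I_\alpha\ge\gamma$ throughout. If the inequality is strict at one end, it is strict in the interior.*

*Proof.* By (2), $I_\alpha-\gamma$ has the sign of
$$A\cdot FP+B\cdot FN-\varphi(\mu/r)-\gamma(\mu/r)^\alpha,\qquad \mu=r+FP-FN.$$
This is concave, because $\varphi(z)+\gamma z^\alpha$ has second derivative $z^{\alpha-2}(1+\gamma\alpha(\alpha-1))>0$. ∎

When the score takes finitely many values, the threshold rules form a polygonal path. Its *vertices* are the rules that split no score value. By Lemmas 1 and 6, a vertex whose GE is below $4$ and below that of every other vertex is the unique minimizer of GE. It is then the unique solution at $\gamma=\min I_\alpha$.

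In Example 1, the five vertices, in order of acceptance rate, have $10^3I_2\approx12.47,\ 6.25,\ 6.13,\ 5.65,\ 5.35$. For the last vertex, the benefit has variance $0.09$ and the group means have variance $0.065$. This verifies the example.

### C.1 Theorem 1(b)

Fix $\xi>0$ small enough that the equation $C(\tau+v)=(1-\xi)B\tau$ has a solution $v>0$. Take three groups with scores $0,\tau,1$ and masses $1-\delta-v\delta,\ \delta,\ v\delta$. The base rate is $p=(\tau+v)\delta$. By (1), up to $O(\delta^2)$, the four vertices have GE
$$Bp,\qquad B\tau\delta,\qquad A(1-\tau)\delta=B\tau\delta,\qquad Cp=(1-\xi)B\tau\delta .$$
For small $\delta$, accepting everyone is thus the unique solution at $\gamma=\min I_\alpha$. For this classifier, equality holds in (3), and
$$N=\theta_1B\tau\delta,\qquad \rho T=(1-\xi)B\tau\delta+O(\delta^2).$$
Hence $V/\gamma=1-N/T\to1-\rho\theta_1/(1-\xi)$ as $\delta\to0$. Now let $\xi\to0$. ∎

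The strict feasibility assumption $\gamma>\min I_\alpha$ of Jin et al. does not change the constant. Along the compact path of threshold rules, $I_\alpha$ and $V$ are continuous and $I_\alpha$ has a unique minimizer. So solutions concentrate near that minimizer as $\gamma\downarrow\min I_\alpha$.

### C.2 Theorems 1(c) and 3

For $\alpha=2$, we have $\tau=\theta_1=1/2$ and $C/B=\rho$. Split the middle group of C.1 evenly between the scores $1/2\pm\zeta$. The unique Bayes classifier has equal false positive and false negative mass in that group, and makes no other errors. Hence it has $V=0$.

The values of $I_2$ and $V$ for accepting everyone are unchanged. For small $\zeta$, that rule remains the unique minimizer of GE, by continuity at the five vertices. This proves Theorem 1(c).

Now merge the two small groups. The Bayes classifier still has $V=0$. The merged group has mass $\pi_1=(1+v)\delta$ and base rate
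$$p_1=\frac{1/2+v}{1+v}=\frac{1-\xi}{1-\xi+\rho}.$$
Accepting everyone gives
$$\frac V{I_2}=\frac{\pi_0\pi_1p_1^2}{p(1-p)}=p_1\,\frac{1-\pi_1}{1-p}.$$
Letting $\delta\to0$ and then $\xi\to0$ gives $1/(1+\rho)$. This completes Theorem 3. ∎

### C.3 Theorem 2

Let one group have mass $1-\delta$, split evenly between the scores $0$ and $1$. Let the other have mass $\delta$ and a score $\eta_*\in(0,1)$. If $\alpha\le2$, take $\eta_*>\tau$ and $i=1$. If $\alpha>2$, take $\eta_*<\tau$ and $i=0$.

The two constant rules have GE bounded away from zero as $\delta\to0$. The other two vertices have GE $\delta\ell_0(\eta_*)+O(\delta^2)$ and $\delta\ell_1(\eta_*)+O(\delta^2)$. So for small $\delta$, the unique solution at $\gamma=\min I_\alpha$ is correct on the large group and predicts $i$ on the small group.

Its error is at most $\delta$, and equality holds in (3). Thus $V/\gamma\to1-J_i(\eta_*)/\ell_i(\eta_*)$ as $\delta\to0$. Letting $\eta_*\to\tau$ gives $1-\theta_i=\kappa_0$. ∎

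## Appendix D: Proof of Theorem 4

**The scores.** Let $\sigma=1$ if $\alpha\le2$, and $\sigma=-1$ otherwise. Fix $\bar\eta$ with $\max\{1/2,\tau\}<\bar\eta<1$. The population has three parts:

- a *band* of mass $\delta$, indexed uniformly by $s\in[0,1]$, with score $\frac12-\sigma\lambda(e^{Ls}-1)$;
- a *block* of mass $\delta/(1-\bar\eta)$ with score $\bar\eta$;
- a remainder with scores $0$ and $1$, in proportions that make the overall base rate $\pi_0p_0+\pi_1p_1$.

We choose $\delta$ small, then $L$ large, then $\lambda>0$ small. Let $h^s$ reverse the Bayes decision on the part $[0,s]$ of the band. Write $R(s)$, $I(s)$, and $\mu(s)$ for its error, GE, and mean benefit.

**The solutions.** In the limit $\lambda=0$, identity (2) gives
$$I'(s)=\sigma\delta\Big(\frac r\mu\Big)^\alpha\Big[\frac{A-B}2-\frac{\varphi'(\mu/r)}r-\frac{\alpha T}\mu\Big].$$
Here $\mu-r\ge\delta/2$, and both $\mu-r$ and $T$ are $O(\delta)$. The bracket is negative for $\alpha\le2$, and positive for $\alpha>2$ when $\delta$ is small. So $I'<0$ on $[0,1]$.

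Choose $L>\max|I''/I'|$. Since $I$ converges in $C^2$ as $\lambda\to0$, both inequalities persist for small $\lambda>0$. We have $R'(s)=2\lambda\delta(e^{Ls}-1)$, so $R''/R'>L$ for $s>0$. Hence $R'/|I'|$ is strictly increasing. Along the path, $R$ is therefore a strictly convex, strictly decreasing function of $I$.

Every other threshold rule lies on one of two polygonal pieces. One runs from the end of the path that accepts the band to the rule that accepts everyone. The other runs from the end that rejects the band, through the rule that also rejects the block, to the rule that rejects everyone.

The ends of the path have GE $O(\delta)$, while the constant rules have GE bounded away from zero. Rejecting the block raises GE by
$$\delta\,\frac{B\bar\eta-A(1-\bar\eta)}{1-\bar\eta}+O(\delta^2)>0 .$$
By Lemma 6, each rule on these pieces has GE at least that of the adjoining end of the path. It also has strictly larger error.

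Together with Lemma 1, this shows that $\gamma_{\min}=I(1)$, that $\gamma_{\max}=I(0)$, and that any component off the path can be replaced by a better one on it. By strict convexity, $h^s$ is the unique solution at $\gamma=I(s)$, even among mixtures.

**The groups.** Assign each individual in the band or block to group 1 with probability $\pi_1+\pi_0\pi_1\omega$, independently of the label. Here $|\omega|\le1$, and $\omega$ equals a function $\omega(s)$ on the band and a constant $\bar\omega$ on the block.

To obtain the prescribed statistics, group $g$ then needs mass $\pi_gp_g-O(\delta)$ of score $1$ and mass $\pi_g(1-p_g)-O(\delta)$ of score $0$. These masses are positive for small $\delta$, uniformly in $\omega$, and they partition the remainder. The solutions do not depend on this assignment.

The mean benefit of group 1 minus that of group 0 is $\Delta(s)=\mathsf E[(h^s-\eta)\,\omega]$, with no contribution from the remainder. We have $\Delta'(s)=\sigma\delta\,\omega(s)$, and the block contributes the free constant $\delta\bar\omega$. So every function $\Delta$ of sufficiently small $C^1$ norm can be realized.

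Finally, $V=G(\Delta/\mu)$, where
$$G(z)=\pi_1\varphi(1+\pi_0z)+\pi_0\varphi(1-\pi_1z)=\tfrac12\pi_0\pi_1z^2+O(z^3).$$
Near zero we can write $G=S^2$, with $S$ smooth, $S(0)=0$, and $S'(0)>0$. Set
$$\Delta(s)=\mu(s)\,S^{-1}\!\Big(\sqrt\varepsilon\,\Lambda\Big(\frac{I(s)-I(1)}{I(0)-I(1)}\Big)\Big).$$
Its $C^1$ norm tends to zero with $\varepsilon$, so it can be realized for small $\varepsilon>0$. The solution at each $u$ then has $V=\varepsilon\Lambda(u)^2$. ∎
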